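# The Exact Order of the Longest Step of a Relaxed Projection Method for Variational Inequalities in $L_p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed projection step of Chuayjan and Thianwan, iterated on its own in a real space $L_p$, $1<p<2$, for a solvable variational inequality whose operator is $\alpha$-inverse-strongly-monotone on the whole space. If the step size is at most $c_0\alpha(p-1)/(2-p)$, a relaxation parameter depending only on $p$ yields a bounded sequence whose weak cluster points are solutions. If the step size is at least $c_1\alpha(p-1)/(2-p)$ and the dimension is at least five, there is an affine problem on which every sequence of relaxation parameters fails. Here $c_0,c_1>0$ are absolute constants. We also show that, in dimension at least two, the full hybrid algorithm with relaxation parameter $\delta$ can discard the solution once the step size exceeds $2(1+\delta)(p-1)\alpha$.

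## 1. Introduction

Let $E$ be a real 2-uniformly convex and uniformly smooth Banach space, with dual $E^*$ and normalized duality mapping $J$. Given a nonempty closed convex set $C\subset E$ and an operator $A$ with values in $E^*$, write $VI(C,A)$ for the set of $u\in C$ such that
$$\langle z-u,Au\rangle\ge0\quad\forall z\in C. \tag{1.1}$$
The operator is $\alpha$-inverse-strongly-monotone, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad \mu=\inf_{x\ne y}\frac{\phi(x,y)}{\|x-y\|^2}.$$
The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$. A mapping $S$ is relatively quasi-nonexpansive if its fixed point set $F(S)$ is nonempty and $\phi(u,Sx)\le\phi(u,x)$ for all $u\in F(S)$ and all $x$.

In 2008, Iiduka and Takahashi [1] studied the iteration $x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n)$ with short steps $\lambda_n$, under the condition
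$$\|Ay\|\le\|Ay-Au\|\quad\forall y\in C,\ u\in VI(C,A). \tag{1.2}$$
Cholamjiak [2] combined this step with an equilibrium bifunction $f$ and two relatively quasi-nonexpansive mappings $T,S$.

In 2009, Chuayjan and Thianwan [3] added a relaxation parameter $\delta_n\in[0,1]$ to Cholamjiak's scheme. With $C_1=C$, $x_1=\Pi_Cx_0$, and nonnegative weights $\alpha_n+\beta_n+\gamma_n=1$, their algorithm is
$$\begin{aligned}
&w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
&y_n=J^{-1}(\delta_nJx_n+(1-\delta_n)Jw_n),\\
&z_n=J^{-1}(\alpha_nJx_n+\beta_nJTx_n+\gamma_nJSy_n),\\
&u_n\in C,\quad f(u_n,y)+r_n^{-1}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\
&C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{aligned} \tag{1.3}$$
Their strong convergence theorem assumes (1.2) and $\sup\lambda_n<c^2\alpha/2$, where $1/c$ is the 2-uniform convexity constant. This bound takes no advantage of $\delta_n$.

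Later, Nakajo [4] removed (1.2) for a modified hybrid method with steps below $2\mu\alpha$; see [5] for general Bregman distances. In Hilbert space, the relaxed forward-backward method converges for $\lambda<2(1+\delta)\alpha$, which permits steps up to $4\alpha$ [6–8]. Continuous-time projection methods are treated in [9, 10] and, in Banach spaces, in [11].

These results lead us to ask how long a step the relaxation in (1.3) can support. We therefore iterate its first two lines:
$$w_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\qquad x_{n+1}=J^{-1}(\delta_nJx_n+(1-\delta_n)Jw_n). \tag{1.4}$$
An average taken in $E^*$ may lead outside $C$, so in (1.4) we require $A$ to be defined and $\alpha$-inverse-strongly-monotone on all of $E$.

We prove that in $L_p$, with $1<p<2$ and dimension at least five, the longest usable step has order
$$\frac{p-1}{2-p}\,\alpha, \tag{1.5}$$
with constants independent of $p$ and of the dimension. Theorem 3.1 reaches this order with a constant relaxation parameter. Theorem 3.2 shows that no choice of the $\delta_n$, even one made with full knowledge of the problem, improves the order.

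For $p$ near $2$, the steps (1.5) exceed any fixed multiple of $\alpha$. They cannot be reached through the inequality $\phi(u,y_n)\le\phi(u,x_n)$ used in [3]. Theorem 3.3 shows that, in dimension at least two and for $\delta<1$, this inequality holds for all data exactly when $\lambda\le2(1+\delta)\mu\alpha$, and that (1.3) can fail beyond this bound.

## 2. Preliminaries

All $L_p$ spaces are real. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The mappings $J$ and $J^{-1}$ are uniformly continuous on bounded sets. The definition of $\phi$ gives
$$\phi(u,w)+\phi(w,x)-\phi(u,x)=2\langle w-u,Jw-Jx\rangle. \tag{2.1}$$

**Lemma 2.1** ([12]). *For $w\in C$ and $\xi\in E^*$, we have $w=\Pi_CJ^{-1}\xi$ if and only if $\langle z-w,\xi-Jw\rangle\le0$ for all $z\in C$.*

**Lemma 2.2** ([13]). *In $L_p$, $1<p\le2$, we have $\phi(x,y)\ge(p-1)\|x-y\|^2$. The constant is optimal in dimension at least two.*

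For $1<p<2$, let $q=p/(p-1)$ and put
$$\varepsilon=q-2=\frac{2-p}{p-1},\qquad \mathcal D=\{2^j: j=0,1,\dots;\ 2^j\le1/\varepsilon\}.$$
Then $p-1=1/(1+\varepsilon)$ and $J^{-1}\xi=(|\xi|/\|\xi\|)^\varepsilon\xi$ for $0\ne\xi\in L_q$.

The next lemma compares averages taken in $L_q$ and in $L_p$. Its dyadic sum stands for a logarithm, of the kind familiar from Kalton and Peck [14].

**Lemma 2.3.** *Let $\varepsilon$ be below a suitable absolute constant. For $x,w\in L_p$, put*
$$d=w-x,\qquad m=\varepsilon^{-1}\big(J^{-1}((1-\varepsilon)Jx+\varepsilon Jw)-x\big)-d.$$
*Then $\|m\|\lesssim\varepsilon\,\Sigma(d)$, where $\Sigma(h)=\|h\|+\sum_{\tau\in\mathcal D}\|(|h|-\tau|x|)_+\|$.*

*Proof.* We begin with a scalar estimate. For $r\ge0$ and $t\in[0,1]$, let
$$\ell(r)=1+\sum_{\tau\in\mathcal D}(1-\tau r)_+,\qquad B(r,t)=\Big(\frac{1+r}{|r-t|}\Big)^\varepsilon\ge1.$$
The function $\ell$ is nonincreasing, and $\ell(r)\asymp1+\log^+(1/\max\{r,\varepsilon\})$. In particular, $\ell(r)\lesssim\ell(2r)$. Considering $r\ge2s$ and $r<2s$ separately, we get
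$$\frac1s\int_0^sB(r,t)\,dt\le\frac1{1-\varepsilon}\Big(\frac{4(1+r)}{\max\{r,s\}}\Big)^\varepsilon .$$
Since $\varepsilon\log(8/\varepsilon)$ is bounded, it follows that
$$\int_0^1(B(r,t)-1)\,dt\lesssim\varepsilon,\qquad \frac1\varepsilon\int_0^\varepsilon(B(r,t)-1)\,dt\lesssim\varepsilon\ell(r). \tag{2.2}$$

Put $\xi=Jx$, $\Delta=Jw-Jx$, and $\xi_t=\xi+t\Delta$. If $\Delta=0$, or if $\xi_t=0$ for some $t\in[0,1]$, then $m=0$ by homogeneity. Otherwise, let $N_t=\|\xi_t\|$, $\omega_t=(|\xi_t|/N_t)^\varepsilon$, and $x(t)=J^{-1}\xi_t=\omega_t\xi_t$. Pointwise differentiation gives
$$x'(t)=(1+\varepsilon)\omega_t\Delta-\varepsilon N_t'\,x(t)/N_t,\qquad N_t'=\langle\omega_t\Delta,\xi_t/N_t\rangle.$$
Hence
$$\|x'(t)-\omega_t\Delta\|_p\le2\varepsilon\|\omega_t\Delta\|_p. \tag{2.3}$$

Define
$$\omega=\Big(\frac{|\xi|+|\Delta|}{\|\xi\|+\|\Delta\|}\Big)^\varepsilon,\qquad h=\omega\Delta\in L_p,\qquad r=\frac{|\xi|}{|\Delta|},\qquad R=\frac{\|\xi\|}{\|\Delta\|}.$$
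The function $r$ is used only where $\Delta\ne0$. There the triangle inequality gives $B(r,t)^{-1}\le\omega_t/\omega\le B(R,t)$, and so
$$|\omega_t\Delta-h|\le\big(B(r,t)+B(R,t)-2\big)|h|.$$
Average $x'(t)$ over $[0,1]$ and over $[0,\varepsilon]$. By (2.2), (2.3), and Minkowski's inequality,
$$\|d-h\|\lesssim\varepsilon\|h\|,\qquad \|m\|\lesssim\varepsilon\big(\ell(R)\|h\|+\|\ell(r)h\|\big). \tag{2.4}$$

We bound both terms in the last bracket by $\Sigma(h)$. If $R\ge1$, then $\ell(R)=1$. If $R<1$, then $\|h\|\ge2^{-\varepsilon}\|\Delta\|$, so $\|x\|\le2R\|h\|$ and
$$\ell(R)\|h\|\lesssim\ell(2R)\|h\|\le\|h\|+\sum_{\tau\in\mathcal D}(\|h\|-\tau\|x\|)_+\le\Sigma(h).$$
For the second term, if $R\le\varepsilon$, then $\ell(r)\le\ell(0)\lesssim\ell(R)$, and the preceding bound applies. If $R>\varepsilon$, then $B(R,0)\le(1+1/\varepsilon)^\varepsilon\le2$. Thus $|x|=\omega_0|\xi|\le2r|h|$ where $\Delta\ne0$, and
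$$\ell(r)|h|\lesssim\ell(2r)|h|\le|h|+\sum_{\tau\in\mathcal D}(|h|-\tau|x|)_+.$$
Therefore $\|m\|\lesssim\varepsilon\Sigma(h)$.

Finally, (2.4) gives $|\Sigma(h)-\Sigma(d)|\lesssim\varepsilon\log(1/\varepsilon)\Sigma(h)$. So $\Sigma(h)\le2\Sigma(d)$ for small $\varepsilon$. □

## 3. Main Results

We first prove that steps of order (1.5) can be used. Condition (1.2) is not assumed.

**Theorem 3.1.** *There are an absolute constant $c_0>0$ and numbers $\delta(p)\in[0,1)$, $1<p<2$, with the following property. Let $E$ be an $L_p$ space, $C\subset E$ a closed convex set, and $A:E\to E^*$ an $\alpha$-inverse-strongly-monotone operator with $VI(C,A)\ne\emptyset$. Suppose that*
$$0<\lambda\le c_0\frac{p-1}{2-p}\,\alpha,\qquad\delta_n=\delta(p).$$
*Then, for every $x_1\in E$, the sequence (1.4) is bounded, $\sum_n\|x_n-w_n\|^2<\infty$, and all weak cluster points of $\{x_n\}$ lie in $VI(C,A)$. The sequence converges weakly if the solution is unique. It converges strongly to a solution if $E$ is finite-dimensional or $C$ is compact.*

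*Proof.* There are four steps. For a constant $\delta\in[0,1)$, write
$$\rho=1-\delta,\qquad L=\lambda/\alpha,\qquad d_n=w_n-x_n,\qquad m_n=\rho^{-1}(x_{n+1}-x_n)-d_n.$$
Set $x_n=w_n=x_1$ for $n\le0$, and let $e_n=w_n-w_{n-1}$. Then $d_n,m_n,e_n$ vanish for $n\le0$, and for all $n$,
$$d_n=e_n+\delta d_{n-1}-\rho m_{n-1}. \tag{3.1}$$

*Step 1. Derive an energy inequality.*

Fix $u\in VI(C,A)$. For $n\ge1$, put
$$\nu_n=Jx_n-\lambda Ax_n-Jw_n,\qquad b_n=\lambda(Ax_n-Au),$$
$$s_n=\langle w_n-u,\nu_n\rangle,\qquad t_n=\langle x_n-u,b_n\rangle,\qquad V_n=\phi(u,w_n)+2\delta(s_n+t_n).$$
We have $s_n\ge0$ by Lemma 2.1, and $t_n\ge\|b_n\|^2/L$. The quantity $V_n$ is a discrete Banach space relative of the Lyapunov function used in [9], which is built from Fukushima's gap function [15]. We claim that
$$V_{n+1}+(p-1)\|e_{n+1}\|^2\le V_n+\rho L\|e_{n+1}-m_n\|^2. \tag{3.2}$$

Let $g_n=b_{n+1}-\delta b_n$. The relation $Jx_{n+1}-\delta Jx_n=\rho Jw_n$ can be written as
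$$Jw_{n+1}-Jw_n=-g_n-\rho\lambda Au-\nu_{n+1}+\delta\nu_n.$$
Pair this with $2(w_{n+1}-u)$. By (2.1), (1.1), and $\langle w_{n+1}-u,\nu_n\rangle\le s_n$, we obtain
$$\phi(u,w_{n+1})-\phi(u,w_n)+\phi(w_{n+1},w_n)+2\delta(s_{n+1}-s_n)\le-2\langle w_{n+1}-u,g_n\rangle. \tag{3.3}$$
On the other hand, $\rho(w_n-u+m_n)=(x_{n+1}-u)-\delta(x_n-u)$. Expanding the pairing with $g_n$ gives
$$\begin{aligned}
\langle w_n-u+m_n,g_n\rangle-\delta(t_{n+1}-t_n)
&=\rho t_{n+1}+\frac\delta\rho\langle x_{n+1}-x_n,b_{n+1}-b_n\rangle\\
&\ge\frac{\rho^2\|b_{n+1}\|^2+\delta\|b_{n+1}-b_n\|^2}{\rho L}\ge\frac{\|g_n\|^2}{2\rho L},
\end{aligned}$$
because $g_n=\rho b_{n+1}+\delta(b_{n+1}-b_n)$. Together with (3.3), this yields
$$V_{n+1}-V_n+\phi(w_{n+1},w_n)\le2\|e_{n+1}-m_n\|\,\|g_n\|-\frac{\|g_n\|^2}{\rho L}.$$
Maximizing over $\|g_n\|$ and using Lemma 2.2 proves (3.2).

*Step 2. Show that there are absolute constants $\varepsilon_0\in(0,1)$ and $K$ such that, if $\rho=\varepsilon\le\varepsilon_0$, then*
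$$\sum_{n\le N}\|m_n\|^2\le K\sum_{n\le N}\|e_n\|^2\quad\forall N. \tag{3.4}$$

Bounding each term of $\Sigma(d_n)$ by $\|d_n\|$ would lose a factor $\log(1/\varepsilon)$. We avoid this loss by using the fact that a steadily moving coordinate spends little time near zero.

Write $[a_n]=(\sum_{n\le N}\|a_n\|^2)^{1/2}$. Note that $[a_{n-i}]\le[a_n]$ for $i\ge0$. With $Q=[e_n]+\rho[m_n]$, equation (3.1) gives
$$\rho[d_n]\le Q,\qquad[d_n-d_{n-1}]\le2Q.$$
Since $x_n-x_{n-i}=\rho\sum_{l=0}^{i-1}(d_{n-i+l}+m_{n-i+l})$, we deduce that
$$[d_n-d_{n-i}]\le2iQ,\qquad[x_n-x_{n-i}-\rho i\,d_{n-i}]\le\rho i^2Q+\rho i[m_n]. \tag{3.5}$$

Fix $\tau\in\mathcal D$, and put $h_{n,i}=(|d_n|-\tau|x_n+\rho i\,d_n|)_+$. For fixed $n$, at each point of the measure space, $h_{n,i}$ is nonzero for at most $1+2/(\rho\tau)\le3/(\rho\tau)$ integers $i$. As $0\le h_{n,i}\le|d_n|$ and $p\le2$,
$$\sum_i\|h_{n,i}\|^2\le\|d_n\|^{2-p}\sum_i\|h_{n,i}\|^p\le\frac3{\rho\tau}\|d_n\|^2.$$
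Sum this over $n\le N$. There are at least $\tau^{-2/3}/\rho$ integers $i$ with $0\le\rho i\le\tau^{-2/3}$, so one of them satisfies
$$[h_{n,i}]\le\sqrt3\,\tau^{-1/6}[d_n].$$
For this $i$, use (3.5) and the pointwise inequality
$$h_{n,0}\le h_{n-i,i}+|d_n-d_{n-i}|+\tau|x_n-x_{n-i}-\rho i\,d_{n-i}|.$$
We get
$$\rho[h_{n,0}]\le\big(\sqrt3\,\tau^{-1/6}+2\tau^{-2/3}+\tau^{-1/3}\big)Q+\rho\tau^{1/3}[m_n].$$
Summing over $\tau\in\mathcal D$ and applying Lemma 2.3, we find
$$[m_n]\lesssim[e_n]+\rho^{2/3}[m_n].$$
The last term can be absorbed if $\varepsilon_0$ is small. This proves (3.4).

*Step 3. Show that $\{x_n\}$ is bounded and $\sum\|d_n\|^2<\infty$.*

Let $c_0=\min\{\varepsilon_0/4,\,1/(8+8K)\}$. The hypothesis on $\lambda$ reads $L\le c_0/\varepsilon$.

If $\varepsilon>\varepsilon_0$, take $\delta(p)=0$. Then $m_n=0$ and $L\le(p-1)/2$, so (3.2) shows that $\{V_n\}$ is bounded and $\sum\|e_n\|^2<\infty$.

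If $\varepsilon\le\varepsilon_0$, take $\delta(p)=1-\varepsilon$. Then $\rho L\le c_0$ and $p-1\ge1/2$. Summing (3.2) and using (3.4) gives
$$V_{N+1}+\frac14\sum_{n=1}^N\|e_{n+1}\|^2\le V_1+2c_0K\|e_1\|^2.$$

In both cases, $\{V_n\}$ is bounded and $\{e_n\}$, $\{m_n\}$ are square summable. By (3.1), so is $\{d_n\}$. Since $V_n\ge(p-1)\|w_n-u\|^2$, both $\{w_n\}$ and $\{x_n\}$ are bounded.

*Step 4. Identify the cluster points.*

The sequence $\{Ax_n\}$ is bounded, and $Jx_n-Jw_n\to0$. For $z\in C$, monotonicity and Lemma 2.1 give
$$\langle z-x_n,Az\rangle\ge\langle z-x_n,Ax_n\rangle\ge\langle d_n,Ax_n\rangle+\lambda^{-1}\langle z-w_n,Jx_n-Jw_n\rangle\longrightarrow0.$$
A weak cluster point $\bar x$ lies in $C$ because $d_n\to0$, and it satisfies $\langle z-\bar x,Az\rangle\ge0$ for all $z\in C$. Replacing $z$ by $\bar x+t(z-\bar x)$, dividing by $t$, and letting $t\downarrow0$ shows that $\bar x\in VI(C,A)$. Weak convergence follows when the solution is unique.

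If $E$ is finite-dimensional or $C$ is compact, choose $u$ in Step 1 to be a strong cluster point. Then $V_n\to0$ along a subsequence. By (3.2) and Step 3, $V_{n+1}-V_n$ is bounded above by a summable sequence. Hence $V_n\to0$ and $x_n\to u$. □

Next, we show that the order in Theorem 3.1 cannot be improved.

**Theorem 3.2.** *There is an absolute constant $c_1$ with the following property. Let $1<p<2$, let $E$ be an $L_p$ space of dimension at least five, let $\alpha>0$, and suppose that*
$$\lambda\ge c_1\frac{p-1}{2-p}\,\alpha.$$
*Then there are a compact convex set $C\subset E$, a point $x_1\in C$, and an affine $\alpha$-inverse-strongly-monotone operator $A:E\to E^*$ such that:*

*(1) $VI(C,A)$ consists of one point $u$, and $Au=0$, so that (1.2) holds;*

*(2) for every sequence $\{\delta_n\}\subset[0,1]$, no subsequence of (1.4) converges weakly to $u$.*

*Proof.* The operator will be a slightly damped rotation. Averaging in $E^*$ moves the iterates off $C$, and a skew coupling turns this displacement into a gain that outweighs the damping.

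Write $\mu=p-1$, $\kappa=2-p=1-\mu$, and $\rho_n=1-\delta_n$. The number $a>0$ will be a small absolute constant. All constants in $O(\cdot)$ are independent of $a$, $p$, $n$, and $\{\delta_n\}$. We proceed in five steps.

*Step 1. Construct the problem.*

Let $Y$ be $L_p$ of five points with the uniform probability, and let $\mathbb E$ denote the mean. Five disjointly supported nonzero functions in $E$ span an isometric copy of $Y$, which is the range of a norm-one projection $Q:E\to Y$. We have $J_E=Q^*J_Y$ on $Y$. Replacing $A$ by $Q^*AQ$ therefore transfers an example from $Y$ to $E$, with the same $\alpha$, solutions, and iterates. So assume $E=Y$. The pairing is $\mathbb E(x\xi)$, and $Jx=\|x\|_p^\kappa x^\mu$ for positive $x$.

Put
$$f_1=\tfrac12(-3,-1,1,3,0),\qquad f_2=\tfrac12(1,1,1,1,-4),\qquad v=\tfrac56(-1,3,-3,1,0).$$
The functions $f_1,f_2$ have mean zero and are orthonormal in $L_2$. Let $X$ be their span, and write its elements as $\eta=\eta'f_1+\eta''f_2$. In this proof, $|\eta|$ and $\eta\cdot\zeta$ denote the Euclidean norm and inner product of $X$, while products and powers are pointwise. Let $P$ be the orthogonal projection onto $X$. Let $R$ be the rotation of $X$ with $Rf_1=f_2$ and $Rf_2=-f_1$.

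The functional $\mathbb E(v\,\cdot)$ is one sixth of the third difference on the first four points. Hence, for $\eta,\zeta,\theta\in X$,
$$\mathbb Ev=\mathbb E(v\eta)=\mathbb E(v\eta\zeta)=0,\qquad\mathbb E(v\eta\zeta\theta)=\eta'\zeta'\theta'. \tag{3.6}$$

Let $D=\{\eta\in X:|\eta|\le a\}$, $C=1+D$, $u=1$, and $x_1=1+af_1$. Define
$$Bh=-RPh+\frac1a\big(\mathbb E(f_1h)\,v-\mathbb E(vh)\,f_1\big)+\kappa a^2h,\qquad Ax=\frac\mu\lambda B(x-1).$$
The first two terms of $B$ are skew, so $\langle h,Bh\rangle=\kappa a^2\|h\|_2^2$. This proves (1). Also, $\|Bh\|_q\le\|Bh\|_\infty\le K_a\|h\|_2$, where $K_a$ depends only on $a$. Thus $A$ is inverse-strongly-monotone with constant $\lambda\kappa a^2/(\mu K_a^2)$. This is at least $\alpha$ if $c_1=(K_a/a)^2$.

*Step 2. Compute the displacement of $x_n$ from the plane $1+X$.*

Write $w_n=1+\eta_n$. By induction,
$$Jx_n=\int_DJ(1+\eta)\,d\pi_n(\eta),$$
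where $\pi_1$ is the unit mass at $af_1$, and $\pi_{n+1}$ is $\delta_n\pi_n$ plus a mass $\rho_n$ at $\eta_n$. Put $z_n=Px_n$ and
$$M_{k,n}=\int(\eta')^k\,d\pi_n=O(a^k),\qquad G(s,M_2,M_3)=\frac{1+\kappa}6(M_3-s^3)-\frac\kappa2s(M_2-s^2).$$
We claim that
$$x_n=1+z_n+O(\kappa a^2),\qquad\mathbb E(vx_n)=\kappa G(z_n',M_{2,n},M_{3,n})+O(\kappa a^4). \tag{3.7}$$

For $\eta\in D$, we have $\|1+\eta\|_p=1+O(a^2)$ because $\mathbb E\eta=0$. Therefore
$$Jx_n=cF^\mu,\qquad F=\Big(\int(1+\eta)^\mu\,d\tilde\pi\Big)^{1/\mu},$$
where $c=1+O(\kappa a^2)$ is a scalar and $\tilde\pi$ is a probability measure with density $1+O(a^2)$ relative to $\pi_n$. Let $\bar\eta=\int\eta\,d\tilde\pi$. Insert $t=(\eta-\bar\eta)/(1+\bar\eta)$ into
$$(1+t)^\mu=1+\mu t-\frac{\mu\kappa}2t^2+\frac{\mu\kappa(1+\kappa)}6t^3+O(\mu\kappa t^4)$$
and integrate. The linear term disappears. Since $(1+\mu\theta)^{1/\mu}=1+\theta+O(\theta^2)$ for small $\theta$, uniformly in $\mu\in(0,1)$, we obtain
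$$F=1+\bar\eta-\frac\kappa2(1-\bar\eta)\int(\eta-\bar\eta)^2d\tilde\pi+\frac{\kappa(1+\kappa)}6\int(\eta-\bar\eta)^3d\tilde\pi+O(\kappa a^4).$$
In particular, $\|F\|_p=1+O(a^2)$. Now $x_n=c\|F\|_p^{-\kappa}F$, and the scalar factor is $1+O(\kappa a^2)$. This gives $z_n=\bar\eta+O(\kappa a^2)$ and the first part of (3.7). By (3.6),
$$\mathbb E(vx_n)=\frac\kappa2\bar\eta'\int(\eta'-\bar\eta')^2d\tilde\pi+\frac{\kappa(1+\kappa)}6\int(\eta'-\bar\eta')^3d\tilde\pi+O(\kappa a^4).$$
Expanding the central moments and replacing $\tilde\pi,\bar\eta$ by $\pi_n,z_n$ gives the second part.

*Step 3. Describe the iteration in $X$.*

For $x$ near $1$, put
$$j(x)=\mu^{-1}PJx=\|x\|_p^\kappa\,P\Big(\frac{x^\mu-1}\mu\Big).$$
Then $j(1)=0$, and the derivative of $j$ is $P+O(a)$ wherever $x=1+O(a)$. The function $\psi(\eta)=(\|1+\eta\|_p^2-1)/(2\mu)$ on $X$ has gradient $j(1+\eta)$. Its Hessian on $D$ is therefore $I+O(a)$. Define
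$$H(\sigma)=\max_{\eta\in D}\{\eta\cdot\sigma-\psi(\eta)\},\qquad\sigma\in X.$$
The maximizer $\eta$ equals $\nabla H(\sigma)$ and is a 2-Lipschitz function of $\sigma$. It satisfies $\eta=P_D(\sigma+\eta-\nabla\psi(\eta))$, where $P_D$ is the Euclidean projection onto $D$. Consequently,
$$\nabla H(\sigma)=P_D\sigma+O(a^2). \tag{3.8}$$
For $|\sigma|\le4a/5$, the maximizer is interior, so
$$\nabla\psi(\nabla H(\sigma))=\sigma,\qquad\nabla^2H(\sigma)\ge\tfrac12I. \tag{3.9}$$

Let $\sigma_n=j(x_n)$ and $b_n=PB(x_n-1)$. Then (1.4) gives
$$\eta_n=\nabla H(\sigma_n-b_n),\qquad\sigma_{n+1}=\delta_n\sigma_n+\rho_n\nabla\psi(\eta_n). \tag{3.10}$$
Since $P(x_n-1-z_n)=0$, the estimate for the derivative of $j$ and (3.7) imply
$$\sigma_n=\nabla\psi(z_n)+O(\kappa a^3)=z_n+O(a^2). \tag{3.11}$$
In particular, $|\sigma_n|\le a+O(a^2)$. Moreover,
$$-b_n=Rz_n+a^{-1}\mathbb E(vx_n)f_1-\kappa a^2z_n=R\sigma_n+O(a^2). \tag{3.12}$$

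*Step 4. Average over the rotation.*

We use the classical device of correcting an energy by a polynomial. Give the variables $s,t,M_2,M_3$ the weights $1,1,2,3$, and set
$$\mathcal L=-t\,\partial_s+s\,\partial_t+\sum_{k=2}^3\big((s-t)^k-M_k\big)\partial_{M_k}.$$
Write $U\equiv U'$ if $U-U'$ is the image under $\mathcal L$ of a polynomial homogeneous of weight four. Every quartic form in $s,t$ is equivalent to its mean over rotations, since each nonconstant harmonic is an angular derivative. Applying $\mathcal L$ to $M_3(s-t)/2$ and to $M_2(3s^2-2st+2t^2)/5$, we find
$$\begin{aligned}
sM_3&\equiv\tfrac12(s-t)^4\equiv\tfrac34(s^2+t^2)^2,\\
s^2M_2&\equiv\tfrac15(s-t)^2(3s^2-2st+2t^2)\equiv\tfrac35(s^2+t^2)^2.
\end{aligned}$$
Also, $s^4\equiv\frac38(s^2+t^2)^2$. Hence there is a polynomial $\Gamma$, homogeneous of weight four and with coefficients affine in $\kappa$, such that
$$sG+\mathcal L\Gamma=\frac{5-4\kappa}{80}(s^2+t^2)^2\ge\frac{(s^2+t^2)^2}{80}. \tag{3.13}$$
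A subscript $n$ on a polynomial will mean evaluation at $(\sigma_n',\sigma_n'',M_{2,n},M_{3,n})$. Define
$$W_n=H(\sigma_n)+\frac\kappa a\Gamma_n.$$
Since $\psi(\eta)=|\eta|^2/2+O(a^3)$ on $D$, we have
$$W_n=\tfrac12|\sigma_n|^2+O(a^3). \tag{3.14}$$

*Step 5. Show by induction that $W_n\ge a^2/50$ for all $n$.*

This holds for $n=1$ by (3.14). Suppose it holds for $n$. Then $|\sigma_n|\ge a/10$, and we distinguish two cases.

First let $|\sigma_n|>a/2$. By (3.8), (3.10), and (3.12),
$$\nabla\psi(\eta_n)=P_D(\sigma_n+R\sigma_n)+O(a^2).$$
The component of $P_D(\sigma_n+R\sigma_n)$ in the direction of $\sigma_n$ is $\min\{|\sigma_n|,a/\sqrt2\}\ge a/2$. Thus $|\sigma_{n+1}|\ge a/2-O(a^2)$, whatever the value of $\delta_n$. By (3.14), $W_{n+1}\ge a^2/50$.

Now let $a/10\le|\sigma_n|\le a/2$. Then $|\sigma_n-b_n|\le4a/5$, so (3.8)–(3.12) give
$$\sigma_{n+1}-\sigma_n=-\rho_nb_n=\rho_n\big(R\sigma_n+O(a^2)\big),$$
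$$M_{k,n+1}-M_{k,n}=\rho_n\big((\sigma_n'-\sigma_n'')^k-M_{k,n}+O(a^{k+1})\big).$$
By Taylor's formula and the homogeneity of $\Gamma$,
$$\Gamma_{n+1}-\Gamma_n=\rho_n(\mathcal L\Gamma)_n+O(\rho_na^5+\rho_n^2a^4).$$
By (3.9),
$$H(\sigma_{n+1})-H(\sigma_n)\ge-\rho_n\nabla H(\sigma_n)\cdot b_n+\tfrac14\rho_n^2|b_n|^2.$$
Here $z_n\in D$, so $\nabla H(\nabla\psi(z_n))=z_n$, and (3.11) yields $\nabla H(\sigma_n)=z_n+O(\kappa a^3)$. Using $z_n\cdot Rz_n=0$, (3.12), and (3.7), we get
$$-\nabla H(\sigma_n)\cdot b_n=\frac\kappa a(sG)_n+O(\kappa a^4).$$
Combining these estimates with (3.13) gives
$$W_{n+1}-W_n\ge\rho_n\kappa\Big(\frac{|\sigma_n|^4}{80a}-O(a^4)\Big)+\rho_n^2\Big(\frac{|\sigma_n|^2}4-O(a^3)\Big).$$
Both brackets are positive when $a$ is a sufficiently small absolute constant. This completes the induction.

It follows that $|Px_n|\ge a/10-O(a^2)\ge a/20$ for all $n$, whereas $Pu=0$. This proves (2). □

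The example relies on the iterates leaving $C$, as (1.4) allows. It makes no claim about a variant that projects $x_{n+1}$ back onto $C$.

We close with the hybrid algorithm (1.3), whose half-spaces impose a restriction of their own. In Hilbert space, part (1) below is the estimate behind [6–8].

**Theorem 3.3.** *Let $E$ be 2-uniformly convex and uniformly smooth, with $\dim E\ge2$. Let $\alpha,\lambda>0$ and $0\le\delta<1$.*

*(1) Let $A:C\to E^*$ be $\alpha$-inverse-strongly-monotone, $u\in VI(C,A)$, and $x\in C$. Put $w=\Pi_CJ^{-1}(Jx-\lambda Ax)$ and $y=J^{-1}(\delta Jx+(1-\delta)Jw)$. Then*
$$\phi(u,y)\le\phi(u,x)-(1-\delta)\Big((1+\delta)\mu-\frac\lambda{2\alpha}\Big)\|x-w\|^2.$$

*(2) Suppose that $\lambda>2(1+\delta)\mu\alpha$. In (1.3), take $\lambda_1=\lambda$, $\delta_1=\delta$, $\gamma_1>0$, $T=I$, and $f=0$. There are a half-space $C$, a point $x_0\in C$, an affine $\alpha$-inverse-strongly-monotone $A$ satisfying (1.2), and a continuous relatively quasi-nonexpansive $S:E\to C$ such that $F(S)\cap VI(C,A)=\{u\}$ and $u\notin C_2$. In particular, (1.3) cannot converge to $u$.*

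*Proof.* Let $\rho=1-\delta$. The number
$$\Theta=\delta\phi(z,x)+\rho\phi(z,w)-\phi(z,y)$$
does not depend on $z$. Taking $z=y$ and then $z=\bar y:=\delta x+\rho w$ gives
$$\mu\delta\rho\|x-w\|^2\le\Theta\le\delta\phi(\bar y,x)+\rho\phi(\bar y,w). \tag{3.15}$$
Taking $z=u$ and using (2.1), with $\nu=Jx-\lambda Ax-Jw$, gives
$$\phi(u,y)-\phi(u,x)=\rho\big(2\langle u-w,\nu+\lambda Ax\rangle-\phi(w,x)\big)-\Theta. \tag{3.16}$$
Now $\langle u-w,\nu\rangle\le0$, and
$$\langle u-w,Ax\rangle\le\langle u-w,Ax-Au\rangle\le\|x-w\|\,\|Ax-Au\|-\alpha\|Ax-Au\|^2\le\frac{\|x-w\|^2}{4\alpha}.$$
This proves (1).

For (2), put $\mu'=\lambda/(2\alpha(1+\delta))>\mu$. Choose a point $z$, a unit vector $e$, and $t_0>0$ with $\phi(z+t_0e,z)<\mu't_0^2$. The function $t\mapsto\frac12\|z+te\|^2$ is convex and $C^1$, so it is twice differentiable almost everywhere. Its second derivative takes a value $k<\mu'$ somewhere in $(0,t_0)$, since otherwise integration would contradict the choice of $t_0$.

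Let $x$ be the corresponding point of the line, and put $w=x+te$ and $y=J^{-1}(\delta Jx+\rho Jw)$. As $t\downarrow0$, (3.15) gives
$$\phi(w,x)+\Theta/\rho\le(1+\delta)kt^2+o(t^2),\qquad\langle x-w,Jx-Jw\rangle=kt^2+o(t^2).$$
For small $t>0$, the functionals $g=J(x-w)/(2\alpha)$ and $\nu=Jx-Jw-\lambda g$ therefore satisfy
$$2\lambda\big(\langle x-w,g\rangle-\alpha\|g\|^2\big)>\phi(w,x)+\Theta/\rho,\qquad\langle x-w,\nu\rangle<0. \tag{3.17}$$
Perturb $g$ slightly, and $\nu$ with it, so that they are linearly independent and (3.17) still holds. Choose $u$ with $\langle u-w,\nu\rangle=0$ and $\langle x-u,g\rangle=\alpha\|g\|^2$. Set
$$C=\{z:\langle z-w,\nu\rangle\le0\},\qquad Az=\frac{\langle z-u,g\rangle}{\alpha\|g\|^2}\,g,\qquad x_0=x.$$
Then $A$ is $\alpha$-inverse-strongly-monotone and $Ax=g$. Since $u\in C$ and $Au=0$, the operator vanishes on $VI(C,A)$, so (1.2) holds. The point $x$ is interior to $C$, and Lemma 2.1 gives $w_1=w$ and $y_1=y$. By (3.16) and (3.17),
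$$\phi(u,y)>\phi(u,x)>0.$$

Put $x^\tau=J^{-1}(Jx+\tau(Jx-Ju))$. Fix $\tau>0$ so small that $x^\tau,x^{\gamma_1\tau}\in C$ and $\phi(u,x^\tau)<\phi(u,y)$. Choose a continuous $\theta:E\to[0,1]$ with $\theta(y)=1$ that vanishes on $\{z:\phi(u,z)\le\phi(u,x^\tau)\}$. Define
$$Sz=u+\theta(z)(x^\tau-u).$$
By (2.1) and the monotonicity of $J$, the function $\phi(u,\cdot)$ is nondecreasing along rays from $u$. Hence $\phi(u,Sz)<\phi(u,z)$ for $z\ne u$. So $S$ is relatively quasi-nonexpansive and $F(S)=\{u\}$.

In (1.3) we now have $u_1=z_1=x^{\gamma_1\tau}$. The convex function $\xi\mapsto\phi(u,J^{-1}\xi)$ vanishes at $Ju$, so
$$\phi(u,u_1)\ge(1+\gamma_1\tau)\phi(u,x_1)>\phi(u,x_1).$$
Thus $u\notin C_2$. □
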